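# Massive MIMO Covariance Learning from Low-Dimensional Projections at the Sample Cost of a Digital Array

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid massive MIMO receiver sees its $M$ antennas through $m$ RF chains, and must learn the channel statistics from $m$-dim projections. Measured by Fisher information, any fixed projection, such as a coprime array, lengthens training by a factor of at least $(M/m)^2$.

In this paper, we show that for a uniform linear array the unavoidable factor is only of order $M/m$. We assume i.i.d. Gaussian snapshots, noise added before the projection, and unconstrained analog weights. For every positive definite Toeplitz covariance we construct at most $56M/m$ projections, depending on that covariance, whose total Fisher information matrix dominates that of a fully digital snapshot. Fewer than $M/m$ never suffice. The result needs no sparsity, angular separation, or bound on the signal-to-noise ratio.

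We then learn such projections in closed loop, given a bound $\kappa$ on the largest eigenvalue relative to the noise. Up to polylogarithmic factors, $M/(m\epsilon^2)$ slots give an upper bound on the covariance that costs at most $\epsilon$ nats per antenna, and $M\min\{M,\kappa\}/(m\epsilon^2)$ slots give the output power of every beamformer within a factor $1+\epsilon$. For $M\ge4$, $\kappa\ge6$ and $\epsilon\le1/40$, both lengths are necessary up to constants, while a fixed projection with $m\le M/4$ needs $\Omega((M\kappa/(m\epsilon))^2)$ slots.

## I. Introduction

Consider a base station whose $M$ antennas feed only $m$ RF chains through a reconfigurable analog network. In Joint Spatial Division and Multiplexing (JSDM) [2], this network separates groups of users on the basis of their channel covariances. These covariances must be learned through the same network, from $m$ numbers per slot.

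Haghighatshoar and Caire [1] showed how to do this for a uniform linear array (ULA), whose covariance is Toeplitz. From a fixed coprime set of about $2\sqrt M$ antennas, their estimators find a subspace that captures nearly as much signal power as the best subspace of the same dimension. The scattering may be continuous, so no angles have to be resolved.

Two questions remain. The first is how much training time the hybrid architecture must cost. A hybrid slot delivers $M/m$ times fewer samples than a digital slot, but $(M/m)^2$ times fewer correlations. The second concerns accuracy. Separating user groups requires nulls as deep as the noise floor, so the weak eigen-directions matter as much as the strong ones. Captured power does not measure this.

### A. Contribution

We answer both questions for arbitrary scattering, in the Gaussian model of [1] with unconstrained projection matrices.

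1. For every covariance, $\Theta(M/m)$ suitably chosen hybrid slots are necessary and sufficient to match one digital snapshot in Fisher information, for all parameters at once (Theorem 1). Per A/D sample, the loss is an absolute constant, even with one RF chain.
2. These projections depend on the covariance, but they can be learned. Given a bound $\kappa$ on the dynamic range, we determine the minimax closed-loop training length, up to polylogarithmic factors, under two relative error criteria (Theorems 2 and 3). The converse assumes $M\ge4$, $\kappa\ge6$ and accuracy $\epsilon\le1/40$.
3. In the same range, a fixed projection with $m\le M/4$ needs a training length at least quadratic in $\kappa$ (Theorem 3). For a given array, the closed-loop length grows only polylogarithmically as $\kappa\to\infty$.

Two structural facts drive the proofs. After whitening by any positive definite Toeplitz matrix, $O(M)$ orthonormal matrices of rank at most two capture half the energy of every Toeplitz perturbation. The error of the resulting least-squares estimate is then controlled by a Toeplitz matrix built from the Capon spectrum, which lets the procedure be iterated.

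**Notation.** $\mathbb T$ is the real space of $M\times M$ Hermitian Toeplitz matrices, and $\preceq$ is the positive semi-definite (PSD) order. We write $\langle\mathbf K,\mathbf L\rangle=\mathrm{Tr}(\mathbf K\mathbf L^{\mathsf H})$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The standard basis is $\mathbf e_1,\dots,\mathbf e_M$. We regard $[0,1)$ as a circle with distance $\mathrm{dist}$, and put $s(u)=\sin\pi u$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## II. Related Work

The closest work falls into four groups.

### A. Toeplitz Covariance Estimation

Eldar, Li, Musco and Musco [3] bound the spectral-norm error by $\epsilon$ times the largest eigenvalue. They use $\widetilde O((M/m)^2/\epsilon^2)$ snapshots from a sparse ruler with $m\gtrsim\sqrt M$ elements. Low-rank refinements, also in absolute norms, appear in [4], [5]. Converting the bound of [3] to relative error costs a factor $\kappa^2$, and the sample complexity for relative error in the PSD order is listed as open in [3, Sec. 2.5]. Theorems 2 and 3 determine it up to polylogarithmic factors in our complex model, including the digital case $m=M$.

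### B. Information Loss under Compression

For unstructured covariances and independent random projections, Azizyan, Krishnamurthy and Singh [6] show that the effective sample size shrinks by $(m/M)^2$. For a ULA, a codebook of $\lceil M/(m-1)\rceil$ DFT configurations suffices to reconstruct the covariance [7]. Theorem 1 needs the same order of configurations for the stronger property of dominating the digital Fisher information, which no covariance-independent codebook has when $m<M$. The number of RF chains that preserves the information about finitely many target angles is studied in [8]. Here all $2M-1$ real parameters are unknown and $m$ is arbitrary.

### C. Active Sensing and Adaptive Beamforming

Closed-loop beam design for this model was proposed by Haghighatshoar and Caire in [9]. They use one RF chain and sequential D-optimal design, and evaluate the scheme by simulation. For a digital array, sample matrix inversion needs about $2M$ snapshots for a 3 dB loss [10]. Limits for a ULA of fixed size with finitely many separated sources are given in [11].

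### D. Structured Matrices

Our tools have classical origins. Proposition 1 is a version of the correspondence between Hankel or Toeplitz matrices and Loewner matrices [13], [14]. The partition in Section IV-B comes from the fast multipole method and well-separated pair decompositions [15], [16], and we combine it with unbalanced Haar bases [17]. Repeated re-whitening of a covariance is used in private estimation [19].

## III. Channel Model and Problem Statement

Let $M\ge2$ and $1\le m\le M$. After rescaling the angle, the array response is
$$[\mathbf a(u)]_k=e^{j2\pi(k-(M+1)/2)u},\qquad k=1,\dots,M,\quad u\in[0,1).$$
We normalize the noise variance to one. The antenna snapshots $\mathbf y(t)$ are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf C)$, with
$$\mathbf C=\int\mathbf a(u)\mathbf a(u)^{\mathsf H}\,\gamma(du)+\mathbf I$$
for a finite nonnegative scattering measure $\gamma$. In slot $t$ the receiver observes $\mathbf x(t)=\mathbf B_t\mathbf y(t)$, where the *projection* $\mathbf B_t\in\mathbb C^{m\times M}$ has rank $m$. In a *closed-loop* scheme, $\mathbf B_t$ may depend on earlier observations and on internal randomness. A *fixed* projection is one deterministic $\mathbf B$ used in every slot.

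The Fisher information of one slot, in a Hermitian direction $\mathbf E$, is
$$F_{\mathbf B}(\mathbf C;\mathbf E)=\mathrm{Tr}\Big[\big((\mathbf B\mathbf C\mathbf B^{\mathsf H})^{-1}\mathbf B\mathbf E\mathbf B^{\mathsf H}\big)^2\Big].$$
It is nonincreasing in $\mathbf C$ in the PSD order. We write $F$ for the digital case $\mathbf B=\mathbf I$. If $\mathbf W^{\mathsf H}\mathbf C\mathbf W=\mathbf I$ and $\boldsymbol\Pi$ is the orthogonal projector onto the range of $\mathbf W^{-1}\mathbf B^{\mathsf H}$, then
$$F_{\mathbf B}(\mathbf C;\mathbf E)=\|\boldsymbol\Pi\mathbf W^{\mathsf H}\mathbf E\mathbf W\boldsymbol\Pi\|^2.\tag{1}$$

For finite training, the receiver knows that $\mathbf C$ lies in
$$\mathcal C(\kappa)=\{\mathbf C\in\mathbb T:\ \mathbf I\preceq\mathbf C\preceq\kappa\mathbf I\},\qquad\kappa\ge2,$$
and returns a Hermitian matrix $\mathbf X$. For $0<\epsilon\le1$ we use a *rate* criterion and a stronger *uniform* criterion:
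$$\mathbf X\succeq\mathbf C\quad\text{and}\quad\ln\det\mathbf X-\ln\det\mathbf C\le\epsilon M,\tag{R}$$
$$\mathbf C\preceq\mathbf X\preceq(1+\epsilon)\mathbf C.\tag{U}$$
Fix $0<\delta\le1/4$. Let $T_{\rm R}$ and $T_{\rm U}$ be the least numbers of slots in which a closed-loop scheme meets the respective criterion with probability at least $1-\delta$, for every $\mathbf C\in\mathcal C(\kappa)$. Throughout,
$$L=\ln\frac{M\kappa}{\epsilon\delta}.$$

**Remark 1.** Suppose $\mathbf C$ describes interference plus noise. Under (R), every desired-signal covariance $\mathbf R\succeq\mathbf 0$ satisfies
$$\ln\det(\mathbf I+\mathbf X^{-1}\mathbf R)\ge\ln\det(\mathbf I+\mathbf C^{-1}\mathbf R)-\epsilon M,$$
because $\det(\mathbf X+\mathbf R)\ge\det(\mathbf C+\mathbf R)$. Rates computed from $\mathbf X$ are therefore safe, and lose at most $\epsilon$ nats per antenna. Under (U), the output power of every beamformer is known within a factor $1+\epsilon$, however deep its nulls are. ◊

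## IV. Proposed Projections and Algorithms

All constructions in this section start from a positive definite *design matrix* $\mathbf X\in\mathbb T$.

### A. Whitening

The Carathéodory–Fejér theorem [12] states that a PSD Toeplitz matrix of rank $r<M$ is a positive combination of $r$ matrices $\mathbf a(u)\mathbf a(u)^{\mathsf H}$. Apply it to $\mathbf X-\mathbf a(0)\mathbf a(0)^{\mathsf H}/(\mathbf a(0)^{\mathsf H}\mathbf X^{-1}\mathbf a(0))$, which is PSD of rank $M-1$. This gives distinct *nodes* $u_1,\dots,u_M\in[0,1)$ and weights $\rho_i>0$ such that
$$\mathbf X=\mathbf V\mathbf V^{\mathsf H},\qquad\mathbf V=[\sqrt{\rho_1}\,\mathbf a(u_1),\dots,\sqrt{\rho_M}\,\mathbf a(u_M)].$$
Put $\mathbf W=\mathbf V^{-\mathsf H}$ and $\mathbb L=\mathbf W^{\mathsf H}\mathbb T\mathbf W$. Then $\mathbf W^{\mathsf H}\mathbf X\mathbf W=\mathbf I$, and $\mathbb L$ contains every $\mathbf e_i\mathbf e_i^{\mathsf T}$. Define real vectors $\boldsymbol\xi$ and $\mathbf b(u)$ by
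$$\xi_i=\frac1{\sqrt{\rho_i}\prod_{k\ne i}s(u_i-u_k)},\qquad b_i(u)=\frac{\xi_i}{s(u-u_i)}.$$

**Proposition 1.** If $u$ is not a node, then $\mathbf W^{\mathsf H}\mathbf a(u)$ is a nonzero real multiple of $\mathbf b(u)$. Every $\mathbf A\in\mathbb L$ is real symmetric, and there is $\mathbf f\in\mathbb R^M$ with
$$A_{ik}=\xi_i\xi_k\frac{f_i-f_k}{s(u_i-u_k)},\qquad i\ne k.\tag{2}$$

*Proof.* The functions $\prod_{k\ne i}s(u-u_k)/s(u_i-u_k)$ are the Lagrange basis for the span of the entries of $\mathbf a(u)$. Hence $\mathbf V^{-1}\mathbf a(u)=\mathbf b(u)\prod_ks(u-u_k)$. The matrix $\mathbf b(u)\mathbf b(u)^{\mathsf T}$ satisfies (2) with $f_i=\cot\pi(u-u_i)$. These matrices span $\mathbb L$, because the matrices $\mathbf a(u)\mathbf a(u)^{\mathsf H}$ span $\mathbb T$. ∎

### B. Dyadic Sampling Operator

A dyadic arc of level $l\ge0$ is a set $I=[k2^{-l},(k+1)2^{-l})$ of length $|I|=2^{-l}$. Let $I^+$ be its parent. Let $3I$ be the union of $I$ and its circular neighbours of the same level, which is the whole circle for $l\le1$. For $l\ge2$, an arc $J$ of the same level is a *partner* of $I$ if $J\subseteq3I^+\setminus3I$. The following properties are immediate.

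- The partner relation is symmetric, and each arc has at most three partners.
- The partners of an arc $K$ and of its ancestors partition the complement of $3K$. In particular, each ordered pair of distinct points lies in $I\times J$ for exactly one pair of partners.
- If $I,J$ are partners, $u\in I$ and $u'\in J$, then $|I|\le\mathrm{dist}(u,u')\le4|I|$.

For partners, put $\zeta_{IJ}=1/|I|$ if $I$ lies to the right of $J$ in $[0,1)$, and $\zeta_{IJ}=-1/|I|$ otherwise. Since $|I|\le1/4$, the last property gives
$$2\sqrt2\le\zeta_{IJ}\,s(u-u')\le4\pi.\tag{3}$$

For a subset $U$ of the circle, $\mathbf v_U$ is the vector $\mathbf v$ with the entries whose nodes lie outside $U$ set to zero. An arc is *occupied* if it contains a node, and *branching* if both its halves are occupied. There are $M-1$ branching arcs.

For a branching arc $K$ with halves $K',K''$, let $\mathbf h_K$ be a real unit vector in the span of $\boldsymbol\xi_{K'},\boldsymbol\xi_{K''}$ that is orthogonal to $\boldsymbol\xi_K$. For occupied $I$, the vector $\boldsymbol\xi_I$ and the $\mathbf h_K$ with $K\subseteq I$ form an orthogonal basis of the vectors supported on $I$. We also define
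$$\mathbf g_K=\sum_{I\supseteq K}\ \sum_{J\text{ partner of }I}\zeta_{IJ}\,\boldsymbol\xi_J.$$

The *probes* $\mathbf Q_\alpha$ are the $M$ matrices $\mathbf e_i\mathbf e_i^{\mathsf T}$ and the matrices $(\mathbf p\mathbf q^{\mathsf T}+\mathbf q\mathbf p^{\mathsf T})/\sqrt2$, where $(\mathbf p,\mathbf q)$ is either

- $(\boldsymbol\xi_I/\|\boldsymbol\xi_I\|,\ \boldsymbol\xi_J/\|\boldsymbol\xi_J\|)$, for an unordered pair of occupied partners, or
- $(\mathbf h_K,\ \mathbf g_K/\|\mathbf g_K\|)$, for a branching arc with $\mathbf g_K\ne\mathbf 0$.

For $\mathbf A\in\mathbb L$, define $\widetilde{\mathbf A}$ by $\widetilde A_{ii}=4A_{ii}$ and by $\widetilde A_{ik}=\zeta_{IJ}\,s(u_i-u_k)A_{ik}$ when $u_i,u_k$ lie in partners $I,J$.

**Proposition 2.** There are at most $9M$ probes, and they are orthonormal. Every $\mathbf A\in\mathbb L$ satisfies
$$\sum_\alpha\langle\mathbf A,\mathbf Q_\alpha\rangle^2\ge\tfrac12\|\mathbf A\|^2.\tag{4}$$

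*Proof.* We first count unordered pairs of occupied partners. At most two have level 2. At higher levels, the parents of partners are distinct and adjacent. At most $6(M-1)$ pairs have a branching parent. In any other pair, no node lies in the short gap between the two arcs, so the pair holds two circularly consecutive nodes, one in each arc. There are at most $M$ such pairs. The total is at most $7M$, which gives at most $9M$ probes.

Next consider the matrices $\boldsymbol\xi_I\boldsymbol\xi_J^{\mathsf T}$, $\mathbf h_K\boldsymbol\xi_J^{\mathsf T}$ with $K\subseteq I$, and $\boldsymbol\xi_I\mathbf h_K^{\mathsf T}$ with $K\subseteq J$, over all ordered pairs $(I,J)$ of occupied partners. Those from different pairs have disjoint supports, and those from one pair belong to a tensor product of orthogonal bases. So they are mutually orthogonal. The off-diagonal probes are combinations of disjoint subfamilies, and hence are orthogonal. They have unit norm because $\mathbf p$ and $\mathbf q$ have disjoint supports.

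Let $\mathbf f$ be as in (2), and put $\phi_i=\xi_if_i$. Expand
$$\boldsymbol\phi_I=\bar f_I\,\boldsymbol\xi_I+\sum_{K\subseteq I}\hat f_K\mathbf h_K,\qquad\hat f_K=\mathbf h_K^{\mathsf T}\boldsymbol\phi.\tag{5}$$
The block of $\widetilde{\mathbf A}$ on $I\times J$ is $\zeta_{IJ}(\boldsymbol\phi_I\boldsymbol\xi_J^{\mathsf T}-\boldsymbol\xi_I\boldsymbol\phi_J^{\mathsf T})$. Summing over ordered pairs and using $\zeta_{JI}=-\zeta_{IJ}$, we obtain
$$\widetilde{\mathbf A}=4\sum_iA_{ii}\mathbf e_i\mathbf e_i^{\mathsf T}+\sum_{(I,J)}\zeta_{IJ}(\bar f_I-\bar f_J)\boldsymbol\xi_I\boldsymbol\xi_J^{\mathsf T}+\sum_K\hat f_K(\mathbf h_K\mathbf g_K^{\mathsf T}+\mathbf g_K\mathbf h_K^{\mathsf T}).\tag{6}$$
Thus $\widetilde{\mathbf A}$ lies in the span of the probes. For $\mathbf A\neq\mathbf 0$, the left side of (4) is therefore at least $\langle\mathbf A,\widetilde{\mathbf A}\rangle^2/\|\widetilde{\mathbf A}\|^2$.

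By (3), each entry of $\widetilde{\mathbf A}$ is $t$ times that of $\mathbf A$, for some $t\in[a,b]=[2\sqrt2,4\pi]$. Since $(t-a)(b-t)\ge0$,
$$(a+b)\langle\mathbf A,\widetilde{\mathbf A}\rangle\ge\|\widetilde{\mathbf A}\|^2+ab\|\mathbf A\|^2\ge2\sqrt{ab}\,\|\mathbf A\|\|\widetilde{\mathbf A}\|.$$
Finally, $4ab/(a+b)^2>1/2$. ∎

A *sweep* measures every probe once. Let $\mathbf z=\mathbf W^{\mathsf H}\mathbf y$ be the whitened snapshot.

For $m\ge2$, split the probes into groups of at most $\lfloor m/2\rfloor$, as few as possible, and give each group one slot. Choose a projection whose row space contains $\mathbf p^{\mathsf T}\mathbf W^{\mathsf H}$ and $\mathbf q^{\mathsf T}\mathbf W^{\mathsf H}$, or $\mathbf e_i^{\mathsf T}\mathbf W^{\mathsf H}$, for each probe in the group. The *reading* of a probe is $\mathbf z^{\mathsf H}\mathbf Q_\alpha\mathbf z$.

For $m=1$, a diagonal probe takes one slot. Any other probe equals $(\mathbf r_+\mathbf r_+^{\mathsf T}-\mathbf r_-\mathbf r_-^{\mathsf T})/\sqrt2$ with $\mathbf r_\pm=(\mathbf p\pm\mathbf q)/\sqrt2$. It takes two slots, with snapshots $\mathbf z,\mathbf z'$, and its reading is $(|\mathbf r_+^{\mathsf T}\mathbf z|^2-|\mathbf r_-^{\mathsf T}\mathbf z'|^2)/\sqrt2$.

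In either case a sweep takes at most $28M/m$ slots.

### C. Algorithm 1: Least Squares on Sweeps

Run $n$ sweeps, and let $\hat q_\alpha$ be the average reading of $\mathbf Q_\alpha$. Return
$$\widehat{\mathbf C}=\arg\min_{\mathbf M\in\mathbb T}\sum_\alpha\big(\hat q_\alpha-\langle\mathbf W^{\mathsf H}\mathbf M\mathbf W,\mathbf Q_\alpha\rangle\big)^2.$$

**Proposition 3.** Suppose $\mathbf C\preceq\mathbf X$. For every real linear functional $\ell$ on $\mathbb T$, the estimate $\ell(\widehat{\mathbf C})$ is an unbiased quadratic form in the snapshots, and
$$\mathrm{Var}\,\ell(\widehat{\mathbf C})\le\frac2n\max_{\mathbf 0\ne\mathbf E\in\mathbb T}\frac{\ell(\mathbf E)^2}{F(\mathbf X;\mathbf E)}.$$

*Proof.* The whitened covariance is $\mathbf A=\mathbf W^{\mathsf H}\mathbf C\mathbf W\preceq\mathbf I$, and $\mathbb E\hat q_\alpha=\langle\mathbf A,\mathbf Q_\alpha\rangle$. Different slots are independent and the probes are orthonormal. By fact (G1) in Appendix A, the vector $(\hat q_\alpha)$ therefore has covariance at most $\mathbf I/n$. By (4), the least-squares map from this vector to $\mathbf W^{\mathsf H}\widehat{\mathbf C}\mathbf W$ is linear, is exact on noiseless data, and has norm at most $\sqrt2$. By (1), $F(\mathbf X;\mathbf E)=\|\mathbf W^{\mathsf H}\mathbf E\mathbf W\|^2$. ∎

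### D. Algorithm 2: Closed-Loop Refinement

To reuse an estimate as the next design matrix, we need an error bound that is itself Toeplitz. Define
$$\mathbf Y(\mathbf X)=M\int_0^1\frac{\mathbf a(u)\mathbf a(u)^{\mathsf H}}{\mathbf a(u)^{\mathsf H}\mathbf X^{-1}\mathbf a(u)}\,du.$$
This is the PSD Toeplitz matrix generated by the normalized Capon spectrum [18] of $\mathbf X$. Since $\int\mathbf a\mathbf a^{\mathsf H}du=\mathbf I$ and $\|\mathbf a(u)\|^2=M$,
$$\mathrm{Tr}(\mathbf X^{-1}\mathbf Y(\mathbf X))=M,\qquad\mathbf Y(\mathbf X)\preceq\lambda_{\max}(\mathbf X)\,\mathbf I.\tag{7}$$
Put $\mathbf G=\mathbf W^{\mathsf H}\mathbf Y(\mathbf X)\mathbf W$.

**Proposition 4.** Let $\mathbf I\preceq\mathbf X\preceq2\kappa\mathbf I$. Suppose $\boldsymbol\Delta\in\mathbb L$ satisfies $|\langle\widetilde{\boldsymbol\Delta},\mathbf Q_\alpha\rangle|\le\eta$ for all $\alpha$. Then for every $\mathbf v\in\mathbb R^M$,
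$$|\mathbf v^{\mathsf T}\boldsymbol\Delta\mathbf v|\le O(L^6)\,\eta\,\|\mathbf v\|\big(\|\mathbf v\|^2+\mathbf v^{\mathsf T}\mathbf G\mathbf v\big)^{1/2}.$$

*Proof.* See Appendix C. ∎

Algorithm 2 starts from $\mathbf X_0=\kappa\mathbf I$. In round $k$ it runs Algorithm 1 with design matrix $\mathbf X_k$ and $n=\lceil c_0L^{14}N/\theta^2\rceil$ fresh sweeps, where $c_0$ is a large absolute constant. From the output $\widehat{\mathbf C}_k$ it sets
$$\mathbf X_{k+1}=\widehat{\mathbf C}_k+\theta\big(\mathbf X_k+\mathbf Y(\mathbf X_k)/N\big).\tag{8}$$
It declares failure unless $\mathbf I\preceq\mathbf X_{k+1}\preceq2\kappa\mathbf I$, and otherwise returns the last iterate. With $\Lambda=1+\ln2\kappa$, the parameters are as follows.

| Criterion | $N$ | $\theta$ | Rounds |
|---|---|---|---|
| (R) | $1$ | $\epsilon/(8\Lambda)$ | $\lceil\Lambda\ln(2\Lambda/\epsilon)\rceil$ |
| (U) | $\min\{M,2\kappa\}$ | $\epsilon/16$ | $1+\lceil\log_4\kappa\rceil$ |

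## V. Performance Analysis and Discussion

Our first result compares the hybrid and digital receivers at each individual covariance.

**Theorem 1.** Let $\mathbf C\in\mathbb T$ be positive definite. Say that projections $\mathbf B_1,\dots,\mathbf B_R$ *dominate a digital snapshot at $\mathbf C$* if
$$\sum_{r=1}^RF_{\mathbf B_r}(\mathbf C;\mathbf E)\ge F(\mathbf C;\mathbf E)\qquad\text{for all }\mathbf E\in\mathbb T.\tag{9}$$

(a) Two sweeps with design matrix $\mathbf C$ have this property, and use $R\le56M/m$ slots.

(b) Every list with this property has $R\ge M/m$. If its projections are all equal, then $R\ge(M/m)^2$.

(c) If $m<M$, no finite list has this property at every positive definite $\mathbf C\in\mathbb T$.

*Proof.* See Appendix B-A. ∎

The next two results concern finite training with $\mathbf C$ unknown.

**Theorem 2.** In the setting of Section III, Algorithm 2 achieves
$$T_{\rm R}=O\Big(\frac{M}{m\epsilon^2}\,L^{18}\Big),\qquad T_{\rm U}=O\Big(\frac{M\min\{M,\kappa\}}{m\epsilon^2}\,L^{15}\Big).$$

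*Proof.* See Appendix B-B. ∎

**Theorem 3.** Suppose also that $M\ge4$, $\kappa\ge6$ and $\epsilon\le1/40$. Then
$$T_{\rm R}=\Omega\Big(\frac{M}{m\epsilon^2}\Big),\qquad T_{\rm U}=\Omega\Big(\frac{M\min\{M,\kappa\}}{m\epsilon^2}\Big).$$
If $m\le M/4$, any scheme with a fixed projection that meets (R) or (U) with probability at least $3/4$ throughout $\mathcal C(\kappa)$ needs
$$T=\Omega\Big(\frac{M^2\kappa^2}{m^2\epsilon^2}\Big).$$

*Proof.* See Appendix B-C. ∎

**Remark 2.** The information in Theorem 1 can be collected without knowing $\mathbf C$. Run Algorithm 2 for (U) with $\epsilon=1$, and then Algorithm 1 with $n$ further sweeps. Condition on a successful first phase. Then $\mathbf C\preceq\mathbf X\preceq2\mathbf C$, so $F(\mathbf X;\cdot)\ge F(\mathbf C;\cdot)/4$. By Proposition 3, every linear functional of $\mathbf C$ is estimated without bias, with variance at most eight times the Cramér–Rao bound for $n$ digital snapshots. The second phase uses at most $28nM$ scalar samples, and the length of the first does not depend on $n$. ◊

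**Remark 3.** Inequality (9) restricts to every smooth Toeplitz sub-model, such as discrete uncorrelated paths or one-ring scattering. It does need the array structure. If (9) were required for all Hermitian $\mathbf E$, summing (1) over an orthonormal basis of whitened directions would give $Rm^2\ge M^2$. ◊

**Remark 4.** For a large coprime array with $m\approx2\sqrt M$, criterion (R) needs $\Omega(M\kappa^2/\epsilon^2)$ slots. The same number of RF chains in closed loop needs $O(\sqrt M L^{18}/\epsilon^2)$. This does not conflict with the insensitivity to high SNR found in [1], which concerns captured power. ◊

**Remark 5.** The powers of $L$ are not optimized, and we report no simulations. Theorem 2 is a scaling law and does not establish a gain at practical array sizes. We assume exact arithmetic and exact analog weights. We do not determine the optimal length for time-varying open-loop schedules, or for subclasses of low rank. ◊

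## VI. Conclusion

For a ULA with Gaussian snapshots and ideal reconfigurable analog weights, a hybrid receiver can collect a constant fraction of the digital Fisher information per A/D sample, for every scattering function and every SNR. When $m<M$, the beams must adapt to the covariance to do so. A sequence of least-squares steps finds such beams and attains the minimax training length, up to polylogarithmic factors, for two relative error criteria in the range of Theorem 3.

## Appendix A: Facts on Complex Gaussian Vectors

**(G1)** If $\mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf A)$ and $\mathbf Q$ is Hermitian, then $\mathrm{Var}(\mathbf z^{\mathsf H}\mathbf Q\mathbf z)=\mathrm{Tr}(\mathbf Q\mathbf A\mathbf Q\mathbf A)$. This is at most $\|\mathbf Q\|^2$ when $\mathbf A\preceq\mathbf I$.

**(G2)** A real polynomial $Z$ of degree at most two in Gaussian variables satisfies $(\mathbb E|Z|^q)^{1/q}\le(q-1)(\mathbb EZ^2)^{1/2}$ for $q\ge2$ [20, Ch. 5]. Hence $|Z|\le eq(\mathbb EZ^2)^{1/2}$ with probability at least $1-e^{-q}$.

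**(G3)** If $\mathbf C,\mathbf C'\succeq\mathbf C_*\succ\mathbf 0$, the Kullback–Leibler divergence between the laws of $\mathbf B\mathbf y$ under $\mathbf C$ and $\mathbf C'$ is at most $\frac12F_{\mathbf B}(\mathbf C_*;\mathbf C-\mathbf C')$. Indeed, it is the Bregman divergence of $-\ln\det(\mathbf B\mathbf C\mathbf B^{\mathsf H})$, whose Hessian $F_{\mathbf B}(\mathbf C;\cdot)$ is nonincreasing in $\mathbf C$.

## Appendix B: Proofs of the Theorems

### A. Proof of Theorem 1

Take $\mathbf X=\mathbf C$ and $\mathbf A=\mathbf W^{\mathsf H}\mathbf E\mathbf W$.

(a) For $m\ge2$, each probe in a slot satisfies $\mathbf Q_\alpha=\boldsymbol\Pi\mathbf Q_\alpha\boldsymbol\Pi$. By (1) and Bessel's inequality, the information of the slot is at least the sum of $\langle\mathbf A,\mathbf Q_\alpha\rangle^2$ over its probes. For $m=1$, the two slots of an off-diagonal probe give
$$(\mathbf r_+^{\mathsf T}\mathbf A\mathbf r_+)^2+(\mathbf r_-^{\mathsf T}\mathbf A\mathbf r_-)^2\ge\langle\mathbf A,\mathbf Q_\alpha\rangle^2,$$
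and a diagonal probe gives equality. By (4), each sweep supplies at least $\|\mathbf A\|^2/2=F(\mathbf C;\mathbf E)/2$.

(b) With $\mathbf A=\mathbf e_i\mathbf e_i^{\mathsf T}$, inequality (9) gives $1\le\sum_r[\boldsymbol\Pi_r]_{ii}^2\le\sum_r[\boldsymbol\Pi_r]_{ii}$. Summing over $i$ gives $M\le Rm$. If the projections are equal, choose $i$ with $[\boldsymbol\Pi]_{ii}\le m/M$ to get $1\le R(m/M)^2$.

(c) Any $M$ array responses at distinct points are independent. So some $\mathbf d=\mathbf a(u)/\sqrt M$ lies in the range of no $\mathbf B_r^{\mathsf H}$. We may take the rows of each $\mathbf B_r$ orthonormal, and then $\beta_r=\|\mathbf B_r\mathbf d\|^2<1$. Let $\mathbf E=\mathbf d\mathbf d^{\mathsf H}$ and $\mathbf C=\kappa\mathbf I-(\kappa-1)\mathbf E$. Then $F=1$, while $F_{\mathbf B_r}=\beta_r^2/(\kappa-(\kappa-1)\beta_r)^2$ tends to zero as $\kappa\to\infty$. ∎

### B. Proof of Theorem 2

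Suppose $\mathbf C\preceq\mathbf X_k\preceq2\kappa\mathbf I$, as is true for $k=0$, and condition on the past. Put $\boldsymbol\Delta=\mathbf W^{\mathsf H}(\widehat{\mathbf C}_k-\mathbf C)\mathbf W$ and $\mathbf Y_k=\mathbf Y(\mathbf X_k)$.

By (3), $|\langle\widetilde{\mathbf A},\mathbf Q_\alpha\rangle|\le4\pi\|\mathbf A\|$ on $\mathbb L$. Proposition 3 therefore shows that each $\langle\widetilde{\boldsymbol\Delta},\mathbf Q_\alpha\rangle$ has mean zero and variance $O(1/n)$. There are at most $9M$ probes and $O(L^2)$ rounds. By (G2) and a union bound, the hypothesis of Proposition 4 holds with $\eta=O(L/\sqrt n)$, except with probability at most $\delta$ divided by the number of rounds.

For $x,y\ge0$ and $N\ge1$ we have $\sqrt{x(x+y)}\le\sqrt N(x+y/N)$. Since $\boldsymbol\Delta$ and $\mathbf G$ are real symmetric, Proposition 4 and the choice of $n$ give $\pm\boldsymbol\Delta\preceq\theta(\mathbf I+\mathbf G/N)$. By (8),
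$$\mathbf C\preceq\mathbf X_{k+1}\preceq\mathbf C+2\theta(\mathbf X_k+\mathbf Y_k/N).\tag{10}$$
By (7) and $\theta\le1/8$, the right side is at most $2\kappa\mathbf I$. By induction, (10) holds in all rounds with probability at least $1-\delta$.

*Criterion (U).* By (7), $\mathbf Y_k\preceq\min\{M,2\kappa\}\mathbf X_k$. Thus $\mathbf X_{k+1}\preceq\mathbf C+(\epsilon/4)\mathbf X_k$, and after the last round
$$\mathbf X_k\preceq\frac{\mathbf C}{1-\epsilon/4}+(\epsilon/4)^k\kappa\mathbf I\preceq(1+\epsilon)\mathbf C.$$

*Criterion (R).* Write the eigenvalues of $\mathbf X_k^{-1}\mathbf C$ as $e^{-t_i}$, with $0\le t_i\le\ln2\kappa$. Their average $g_k=\frac1M\sum_it_i$ is the log-determinant gap per antenna. Using $\ln x\le x-1$, (10), (7), and $1-e^{-t}\ge t/(1+t)$, we get
$$g_{k+1}-g_k\le\frac1M\mathrm{Tr}(\mathbf X_k^{-1}\mathbf X_{k+1})-1\le\frac1M\sum_i(e^{-t_i}-1)+4\theta\le-\frac{g_k}\Lambda+4\theta.$$
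Hence $g_k\le\Lambda e^{-k/\Lambda}+4\theta\Lambda$, which is at most $\epsilon$ after the last round.

Each round takes at most $28nM/m$ slots, which gives the stated lengths. ∎

### C. Proof of Theorem 3

We use a closed-loop form of Assouad's argument [21, Ch. 2].

**Proposition 5.** Let $\mathbf C_{\boldsymbol\sigma}=\mathbf C_0+\sum_{i=1}^d\sigma_i\mathbf E_i\succeq\mathbf C_*\succ\mathbf 0$ for all $\boldsymbol\sigma\in\{\pm1\}^d$. Suppose $\sum_iF_{\mathbf B}(\mathbf C_*;\mathbf E_i)\le\Phi$ for every projection that a scheme of length $T$ may use. If, for every $\boldsymbol\sigma$, the scheme recovers all but at most $d/4$ signs with probability at least $3/4$, then $T\Phi>d/100$.

*Proof.* Suppose $T\Phi\le d/100$, and fix $\boldsymbol\sigma$. By the chain rule and (G3), the divergences from the law of the data under $\boldsymbol\sigma$ to its laws under the $d$ single sign flips sum to at most $2T\Phi$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $\sqrt{T\Phi/d}\le0.1$. So for uniformly random $\boldsymbol\sigma$, any decoder makes at least $0.45d$ errors on average. The assumed decoder makes at most $\frac34\cdot\frac d4+\frac14d<0.45d$. ∎

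Let $\mathbf d_i=\mathbf a(i/M)/\sqrt M$ for $0\le i<M$. These vectors are orthonormal, and $\mathbf d_i\mathbf d_i^{\mathsf H}\in\mathbb T$.

*Criterion (R).* Let $\mathcal S$ be a set of at most $M/2$ indices, and let $\tau=8\epsilon$. Define
$$\mathbf C_*=\mathbf I+(\kappa-1)\sum_{i\in\mathcal S}\mathbf d_i\mathbf d_i^{\mathsf H},\qquad\mathbf C_{\boldsymbol\sigma}=\mathbf C_*+\sum_{i\notin\mathcal S}(1+\tau\sigma_i)\mathbf d_i\mathbf d_i^{\mathsf H}.$$
Then $\mathbf C_{\boldsymbol\sigma}\in\mathcal C(\kappa)$, $\mathbf C_{\boldsymbol\sigma}\succeq\mathbf C_*$, and there are $d\ge M/2$ signs.

Suppose $\mathbf X$ meets (R). Put $x_i=1/(\mathbf d_i^{\mathsf H}\mathbf X^{-1}\mathbf d_i)$, and let $\lambda_i$ be the eigenvalue of $\mathbf C_{\boldsymbol\sigma}$ on $\mathbf d_i$. Then $x_i\ge\lambda_i$, and Hadamard's inequality for $\mathbf X^{-1}$ gives $\sum_i\ln(x_i/\lambda_i)\le\epsilon M$. Decide $\sigma_i=+1$ exactly when $x_i\ge2+\tau$. Each error contributes at least $\ln\frac{2+\tau}{2-\tau}\ge\tau$ to this sum. So there are at most $M/8\le d/4$ errors, and Proposition 5 applies.

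For closed-loop schemes take $\mathcal S=\emptyset$. By (1) we may use $\Phi=\tau^2m$, which proves the bound on $T_{\rm R}$.

*Fixed projections.* Write $\mathbf R_{\mathcal S}=\mathbf B\mathbf C_*\mathbf B^{\mathsf H}$, and choose $\mathcal S$ of size $\lfloor M/2\rfloor$ to maximize $\det\mathbf R_{\mathcal S}$. Fix $i\notin\mathcal S$ and put $\mathcal S'=\mathcal S\cup\{i\}$. For $k\in\mathcal S'$ let
$$l_k=(\kappa-1)\,\mathbf d_k^{\mathsf H}\mathbf B^{\mathsf H}\mathbf R_{\mathcal S'}^{-1}\mathbf B\mathbf d_k.$$
Then $\sum_kl_k\le m$ and $\det\mathbf R_{\mathcal S'\setminus\{k\}}=(1-l_k)\det\mathbf R_{\mathcal S'}$. By maximality, $l_i$ is the smallest of these numbers, so $l_i\le2m/M\le1/2$. The Sherman–Morrison formula gives
$$F_{\mathbf B}(\mathbf C_*;\mathbf d_i\mathbf d_i^{\mathsf H})=\Big(\frac{l_i}{(1-l_i)(\kappa-1)}\Big)^2\le\Big(\frac{4m}{M(\kappa-1)}\Big)^2.$$
Proposition 5 now gives the fixed-projection bound for (R). It also holds for (U), which implies (R).

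*Criterion (U).* Put $\mathbf w=(\mathbf e_1-\mathbf e_M)/\sqrt2$ and $\mathbf P=\mathbf I-\mathbf w\mathbf w^{\mathsf T}$. The Toeplitz matrix $\mathbf S_0=\mathbf I+\mathbf e_1\mathbf e_M^{\mathsf T}+\mathbf e_M\mathbf e_1^{\mathsf T}$ satisfies $\mathbf P\preceq\mathbf S_0\preceq2\mathbf P$. Choose $d=\lfloor M/4\rfloor\ge M/8$ indices $i\in[M/4,3M/4]$. For these,
$$\omega_i:=|\mathbf d_i^{\mathsf H}\mathbf w|^2=\frac2M\sin^2\frac{\pi i}M\in\Big[\frac1M,\frac2M\Big],\qquad\sum_i\omega_i\le\frac12.$$
Now let $\tau^2=32\epsilon^2\kappa\le\kappa/50$, and define
$$\mathbf C_0=2\mathbf I+\tfrac\kappa5\mathbf S_0,\qquad\mathbf E_i=\tau(\mathbf d_i\mathbf d_i^{\mathsf H}-\omega_i\mathbf I),\qquad\mathbf C_*=\mathbf I+\tfrac\kappa{10}\mathbf P.$$

The matrix $\mathbf E=\sum_i\sigma_i\mathbf E_i$ has operator norm at most $2\tau$, and $\mathbf w^{\mathsf T}\mathbf E\mathbf w=0$. For $\mathbf v=t\mathbf w+\mathbf P\mathbf v$,
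$$|\mathbf v^{\mathsf H}\mathbf E\mathbf v|\le4\tau|t|\|\mathbf P\mathbf v\|+2\tau\|\mathbf P\mathbf v\|^2\le|t|^2+(1+5\tau^2)\|\mathbf P\mathbf v\|^2\le\mathbf v^{\mathsf H}\mathbf C_*\mathbf v.$$
Hence $\mathbf C_*\preceq\mathbf C_{\boldsymbol\sigma}\preceq(3+\kappa/2)\mathbf I$, and $\mathbf C_{\boldsymbol\sigma}\in\mathcal C(\kappa)$.

Suppose one $\mathbf X$ meets (U) for two sign vectors that differ in $h$ places. Put $\mathbf D=\mathbf C_{\boldsymbol\sigma}-\mathbf C_{\boldsymbol\sigma'}$ and $\boldsymbol\mu=(\boldsymbol\sigma-\boldsymbol\sigma')/2$. Then $\pm\mathbf D\preceq\epsilon\mathbf C_{\boldsymbol\sigma'}$ and $\mathbf w^{\mathsf T}\mathbf C_{\boldsymbol\sigma'}\mathbf w=2$. With Cauchy–Schwarz in the last step,
$$2\epsilon^2\kappa\ge\|\mathbf D\mathbf w\|^2=4\tau^2\Big[\sum_i\mu_i^2\omega_i-\Big(\sum_i\mu_i\omega_i\Big)^2\Big]\ge\frac{2\tau^2h}M.$$
So $h\le M/32\le d/4$. Any sign vector consistent with $\mathbf X$ serves as the decoder in Proposition 5.

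It remains to bound $\Phi$. With $\lambda=1+\kappa/10$ and $\mathbf k_i=\tau(\mathbf d_i^{\mathsf H}\mathbf w)\mathbf P\mathbf d_i$,
$$\mathbf C_*^{-1/2}\mathbf E_i\mathbf C_*^{-1/2}=\frac{\mathbf k_i\mathbf w^{\mathsf T}+\mathbf w\mathbf k_i^{\mathsf H}}{\sqrt\lambda}+\frac\tau\lambda(\mathbf P\mathbf d_i\mathbf d_i^{\mathsf H}\mathbf P-\omega_i\mathbf P).$$
For a rank-$m$ projector $\boldsymbol\Pi$, the numbers $t_i=\|\boldsymbol\Pi\mathbf P\mathbf d_i\|^2$ lie in $[0,1]$ and sum to at most $m$. By (1),
$$\sum_iF_{\mathbf B}(\mathbf C_*;\mathbf E_i)\le3\tau^2\sum_i\Big(\frac{4\omega_it_i}\lambda+\frac{t_i^2+m\omega_i^2}{\lambda^2}\Big)=O\Big(\epsilon^2m\Big(\frac1M+\frac1\kappa\Big)\Big).$$
Proposition 5 gives the bound on $T_{\rm U}$. ∎

## Appendix C: Proof of Proposition 4

By scaling, take $\eta=1$. Fix $\mathbf v$, and write
$$\psi_U(u)=\mathbf v_U^{\mathsf T}\mathbf b(u),\qquad\psi(u)=\mathbf v^{\mathsf T}\mathbf b(u),\qquad D(u)=\|\mathbf b(u)\|^2.$$
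For a dyadic arc $K$, let $\psi^K$ denote $\psi_U$ with $U$ the complement of $3K$. By Proposition 1,
$$\mathbf v^{\mathsf T}\mathbf G\mathbf v=M\int_0^1\frac{\psi^2}{D}\,du.$$

**Step 1: spacing of the nodes.** Suppose $r\ge2$ nodes lie in a circular interval of length $t$. Lift them to a real interval of that length containing a point $u_0$. This changes each $\mathbf a(u_i)$ at most by a sign. Choose a unit vector $(c_i)$ on these nodes with $\sum_ic_i\sqrt{\rho_i}(u_i-u_0)^k=0$ for $0\le k\le r-2$. The singular values of $\mathbf V$ are at least one, and $M\rho_i\le2\kappa$. Taylor expansion of $\mathbf a$ at $u_0$ gives
$$1\le\Big\|\sum_ic_i\sqrt{\rho_i}\,\mathbf a(u_i)\Big\|\le\sqrt{2\kappa r}\,\frac{(\pi Mt)^{r-1}}{(r-1)!}.$$

With $r=2$, the nodes are at least $1/(2\pi M\sqrt\kappa)$ apart. So branching arcs and pairs of occupied partners occur on only $O(L)$ levels. With $t=1/M$ we get $r=O(L)$. So a circular interval $U$ with $|U|\ge1/M$ contains $O(LM|U|)$ nodes.

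**Step 2: reduction to branching arcs.** Let $\mathbf f$ represent $\boldsymbol\Delta$ as in (2). By (6), the hypothesis implies
$$|\Delta_{ii}|\le1,\qquad|\bar f_I-\bar f_J|\,\|\boldsymbol\xi_I\|\|\boldsymbol\xi_J\|\le|I|,\qquad|\hat f_K|\,\|\mathbf g_K\|\le1.$$
On each pair of occupied partners, split
$$f_i-f_k=(f_i-\bar f_I)+(\bar f_I-\bar f_J)+(\bar f_J-f_k).$$
By (3) and Cauchy–Schwarz, the diagonal and the middle terms contribute at most $\|\mathbf v\|^2+\sum_{(I,J)}\|\mathbf v_I\|\|\mathbf v_J\|=O(L)\|\mathbf v\|^2$ to $|\mathbf v^{\mathsf T}\boldsymbol\Delta\mathbf v|$. By symmetry, the first and last terms contribute equally. By (5) and the partition property of partners, each contributes
$$\sum_K\hat f_K\sum_{u_i\in K}v_i\,[\mathbf h_K]_i\,\psi^K(u_i).$$

If $\mathbf g_K=\mathbf 0$, then $\psi^K=0$. For the other branching arcs, put $r_K=\sup_K|\psi^K|/\|\mathbf g_K\|$. Since $\sum_K\|\mathbf v_K\|^2=O(L)\|\mathbf v\|^2$, we obtain
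$$|\mathbf v^{\mathsf T}\boldsymbol\Delta\mathbf v|\le O(L)\|\mathbf v\|^2+O(\sqrt L)\,\|\mathbf v\|\Big(\sum_Kr_K^2\Big)^{1/2}.\tag{11}$$

**Step 3: charging to larger arcs.** For a dyadic arc $H$, define
$$P_H=\sum_k\frac{\xi_k^2}{(|H|+\mathrm{dist}(u_k,H))^2},\qquad\Psi_H=\|\mathbf v_{3H}\|^2+\frac{\sup_H|\psi^H|^2}{P_H}.$$
Replacing $H$ by an ancestor does not increase $P_H$. For $u\in K$ and $u_k\notin3K$, the distance property of partners gives
$$|b_k(u)|\le\frac{|\xi_k|}{\mathrm{dist}(u,u_k)}\le|[\mathbf g_K]_k|.\tag{12}$$
In particular $r_K\le\|\mathbf v\|$. Applying (12) to the last term of $\psi^K=\psi^H+\psi_{3H\setminus3K}$ also shows that
$$K\subseteq H\ \text{ and }\ P_H\le2\|\mathbf g_K\|^2\quad\Longrightarrow\quad r_K^2\le4\Psi_H.\tag{13}$$

Group the arcs $K$ in (11) by level and by position modulo four. They have level at least two. There are $O(L)$ groups, and within a group the sets $3K$ are disjoint. Order each group by increasing $\|\mathbf g_K\|$, and use $r_K\le\|\mathbf v\|$ for its first member.

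For any other member $K$, let $H$ be the smallest dyadic arc that contains $K$ and some earlier member $K'$. Every node lies outside $3K$ or outside $3K'$. So (12) gives
$$P_H\le\|\mathbf g_K\|^2+\|\mathbf g_{K'}\|^2\le2\|\mathbf g_K\|^2.$$
The map $K\mapsto H$ is injective on the group. Indeed, $K$ is the earliest member in its half of $H$, and that half is the one not containing the earliest member of $H$.

If $|H|<1/M$, replace $H$ by its ancestor of length in $[1/M,2/M)$. Such an ancestor contains $O(L)$ nodes, so it is used $O(L)$ times per group. By (13),
$$\sum_Kr_K^2\le O(L^2)\Big(\|\mathbf v\|^2+\sum_{|H|\ge1/M}\Psi_H\Big).\tag{14}$$

**Step 4: comparison with the Capon integral.** We claim that every dyadic arc with $|H|\ge1/M$ satisfies
$$\Psi_H\le O(L^7)\Big(M\int_H\frac{\psi^2}D\,du+\|\mathbf v_{3H}\|^2+\frac{\|\mathbf v\|^2}{M^2}\Big).\tag{15}$$
At levels 0 and 1 we have $\psi^H=0$, so assume the level is at least two.

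Let $z$ lie in the complex disc of radius $|H|$ about the midpoint of $H$, and let $u_k\notin3H$. Then
$$|s(z-u_k)|\ge|s(\mathrm{Re}\,z-u_k)|\ge\tfrac12\big(|H|+\mathrm{dist}(u_k,H)\big).$$
So $\psi^H$ is holomorphic on this disc and bounded by $2\sqrt{P_H}\|\mathbf v\|$. On $H$, its Taylor polynomial $p$ of degree $r=1+\lceil\log_2M\rceil$ approximates it within $\sqrt{P_H}\|\mathbf v\|/M$. Markov's polynomial inequality states that $\sup_H|p'|\le(2r^2/|H|)\sup_H|p|$. Put $\beta=1/(4r^2)$. It follows that, on some subinterval of $H$ of length $\beta|H|$,
$$\sup_H|\psi^H|\le2|\psi^H(u)|+3\sqrt{P_H}\,\|\mathbf v\|/M.\tag{16}$$

We now control the nodes in $3H$. By Step 1, there are at most $\nu=c_1LM|H|$ of them, for an absolute $c_1\ge1$. Delete from $H$ the points within distance $\varrho=\beta|H|/(8\nu)$ of one of these nodes. This removes measure at most $\beta|H|/4$. On the remaining set, for each such node, $|s(u-u_k)|^{-1}$ has integral $O(\ln(1/\varrho))=O(L)$, and $s(u-u_k)^{-2}$ has integral at most $1/\varrho$.

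Also $\|\boldsymbol\xi_{3H}\|^2\le4|H|^2P_H$, and the nodes outside $3H$ contribute at most $4P_H$ to $D$ on $H$. By Cauchy–Schwarz and Markov's inequality for integrals, after deleting two more sets of measure at most $\beta|H|/4$ each, we have
$$|\psi_{3H}(u)|\le O(L/\beta)\sqrt{P_H}\,\|\mathbf v_{3H}\|,\qquad D(u)\le O(\nu/\beta^2)P_H.\tag{17}$$

Thus (16) and (17) hold together on a set of measure at least $\beta|H|/4$. On that set, $\psi^H=\psi-\psi_{3H}$ gives
$$\frac{\sup_H|\psi^H|^2}{P_H}\le O\Big(\frac\nu{\beta^2}\frac{\psi(u)^2}{D(u)}+\frac{L^2}{\beta^2}\|\mathbf v_{3H}\|^2+\frac{\|\mathbf v\|^2}{M^2}\Big).$$
Averaging over this set and using $1/\beta=O(L^2)$ proves (15).

There are fewer than $2M$ dyadic arcs with $|H|\ge1/M$, on $O(L)$ levels. Summing (15) over them gives $\sum_H\Psi_H=O(L^8)(\|\mathbf v\|^2+\mathbf v^{\mathsf T}\mathbf G\mathbf v)$. Substitution into (14) and then (11) proves the proposition. ∎

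## References

[1] S. Haghighatshoar and G. Caire, "Massive MIMO channel subspace estimation from low-dimensional projections," *IEEE Trans. Signal Process.*, vol. 65, 2017. arXiv:1509.07469.

[2] A. Adhikary, J. Nam, J.-Y. Ahn, and G. Caire, "Joint spatial division and multiplexing: The large-scale array regime," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[3] Y. C. Eldar, J. Li, C. Musco, and C. Musco, "Sample efficient Toeplitz covariance estimation," *Proc. SODA*, 2020. arXiv:1905.05643.

[4] H. Lawrence, J. Li, C. Musco, and C. Musco, "Low-rank Toeplitz matrix estimation via random ultra-sparse rulers," arXiv:1911.08015.

[5] C. Musco and K. Sheth, "Sublinear time low-rank approximation of Toeplitz matrices," arXiv:2404.13757.

[6] M. Azizyan, A. Krishnamurthy, and A. Singh, "Extreme compressive sampling for covariance estimation," arXiv:1506.00898.

[7] "Efficient DoA estimation for linear and rectangular arrays with hybrid architectures using compact DFT codebooks," arXiv:2509.03488.

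[8] Y. Zhang, Y. Ge, B. Clerckx, and T. Y. Al-Naffouri, "How many RF chains does a microwave linear analog computer (MiLAC) need to match the fully-digital Cramér-Rao bound?" arXiv:2606.23986.

[9] S. Haghighatshoar and G. Caire, "An active-sensing approach to channel vector subspace estimation in mm-wave massive MIMO systems," arXiv:1511.01634.

[10] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. AES-10, 1974.

[11] Z. Cheng, S. Chen, and D. Song, "Fundamental limits of adaptive beamforming under finite training," arXiv:2609.06136.

[12] C. Carathéodory and L. Fejér, "Über den Zusammenhang der Extremen von harmonischen Funktionen mit ihren Koeffizienten und über den Picard-Landau'schen Satz," *Rend. Circ. Mat. Palermo*, vol. 32, 1911.

[13] M. Fiedler, "Hankel and Loewner matrices," *Linear Algebra Appl.*, vol. 58, 1984.

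[14] J. A. Cima, W. T. Ross, and W. R. Wogen, "Truncated Toeplitz operators on finite dimensional spaces," *Oper. Matrices*, vol. 2, 2008.

[15] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *J. Comput. Phys.*, vol. 73, 1987.

[16] P. B. Callahan and S. R. Kosaraju, "A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields," *J. ACM*, vol. 42, 1995.

[17] M. Girardi and W. Sweldens, "A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces," *J. Fourier Anal. Appl.*, vol. 3, 1997.

[18] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proc. IEEE*, vol. 57, 1969.

[19] G. Kamath, J. Li, V. Singhal, and J. Ullman, "Privately learning high-dimensional distributions," *Proc. COLT*, 2019.

[20] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

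[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
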